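\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}
\def\cD{{\cal D}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\vr{\varrho}
\def\br{\bar r}
\def\Arg{{\rm Arg}}
\def\feas{{\rm feas}}

\title{Constrained Sparse Approximation with Global Guarantees\\ via Penalty Decomposition Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $l_0$ minimization with $m$ inequality and $p$ equality constraints. The penalty decomposition (PD) methods of Lu and Zhang, and their successors, are known to reach stationary points or local minimizers under a constraint qualification. We add one restart step to these methods, keep the conclusions of Lu and Zhang, and prove a global bound on the objective value at every accumulation point. Suppose that the equalities are affine and that the abstract constraint set is a box in the sparse variables. If the objective and the nonlinear inequalities have restricted condition number at most $\kappa$, then every accumulation point is feasible and at least as good as every feasible point with $s$ nonzeros, provided that $\kappa s+m+p$ nonzeros are allowed. This requires neither a constraint qualification nor a known feasible point. For arbitrary smooth convex inequalities the same bound holds from a strictly feasible start, with $\kappa$ increased by an explicit term. We then show that this term and the coefficient of $m+p$ are both best possible. We also remove Robinson's condition from the local minimality results for the original methods.
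\end{abstract}

\section{Introduction}

Sparse models in signal processing, statistics and portfolio selection often come with side constraints, such as budgets, risk limits or conservation laws. Following Lu and Zhang \cite{LZ}, we write such models as
\begin{align}
&\min_{x\in\cX}\{f(x):\ g(x)\le0,\ h(x)=0,\ \|x_J\|_0\le r\},\label{P1}\\
&\min_{x\in\cX}\{f(x)+\nu\|x_J\|_0:\ g(x)\le0,\ h(x)=0\}.\label{P2}
\end{align}
Here $\cX\subseteq\R^n$ is closed and convex, $J\subseteq\{1,\dots,n\}$, $1\le r\le|J|$ and $\nu>0$. The maps $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ are continuously differentiable.

The penalty decomposition (PD) methods of \cite{LZ} apply block coordinate descent (BCD) to a sequence of quadratic penalty problems. The main results there \cite[Theorems 4.4 and 4.9]{LZ} assume a known feasible point and a compact level set. They state that an accumulation point $x^*$ at which Robinson's condition holds satisfies first-order optimality conditions. If also $f$ and $g$ are convex and $h$ is affine, then $x^*$ is a local minimizer; for \eqref{P1} this needs $\|x^*_J\|_0=r$. Later work allows inexact subproblem solutions \cite{LLS}, general geometric constraints under a weaker regularity condition \cite{KL}, and quasi-Newton steps over symmetric sets \cite{MKBK}. Birgin and Mart\'inez \cite{BM} obtain B-stationary points by an augmented Lagrangian method under a linear independence condition. These conclusions are local. The Appendix shows that the limit of the PD method can be arbitrarily worse than a feasible point with two nonzeros, however large $r$ is.

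Global guarantees are known when there are no side constraints. Let $\kappa$ be the restricted condition number of $f$. Hard thresholding matches the best $s$-sparse value with $r=O(\kappa^2s)$ \cite{JTK}. Optimal thresholding operators need $r>(2\kappa-1)s$ \cite{LB}, and adaptive regularization also gives $r=O(\kappa s)$ \cite{AS}. Under a form of the Small-Set Expansion Hypothesis, no smaller power of $\kappa$ is possible in polynomial time \cite{LMW}. These results cannot be applied to the penalty problems, whose condition numbers grow without bound.

The closest constrained result that we know is due to de Vazelhes, Yuan and Gu \cite{VYG}. For $f\ge0$ and a convex set whose projection preserves supports, they reach the value $(1+2\alpha)f(u)$ for every feasible $s$-sparse $u$, with $r$ of order $\kappa^2s/\alpha^2$. Even the single equation $\sum_jx_j=1$ lies outside that class. In another direction, the bounds of \cite{AAE} increase the sparsity by about the rank of the data matrix.

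In this paper we add a restart step to the PD methods and prove global bounds for their accumulation points. We assume that $h$ is affine and that $\cX$ is a box in the variables $x_J$. The main result, Theorem \ref{main1}, retains the conclusions of \cite{LZ} and adds that
\begin{equation}\label{headline}
r\ \ge\ \kappa s+m+p\qquad\Longrightarrow\qquad f(x^*)\le f(u)
\end{equation}
for feasible $s$-sparse points $u$, in each of two situations.
\begin{itemize}
\item The function $f$ and each nonaffine $g_i$ have restricted condition number at most $\kappa$. No constraint qualification is needed, and no feasible point has to be known.
\item The $g_i$ are convex with Lipschitz gradients, and we are given an $s$-sparse feasible point at which the nonaffine inequalities are strict. Then $\kappa$ is the restricted condition number of $f$ plus an explicit term involving the slack at that point; see \eqref{kappa}.
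\end{itemize}
Both follow from one bound that involves no convexity hypothesis. Theorem \ref{main2} is the counterpart for \eqref{P2}. Boxes and centered Euclidean balls are covered both here and in \cite{VYG}. For them, \eqref{headline} removes the factor $1+2\alpha$ and replaces $\kappa^2/\alpha^2$ by $\kappa$. We also prove that the local minimality statements of \cite{LZ} hold without Robinson's condition, for any closed convex $\cX$, if the inner tolerances decrease fast enough.

The restart step uses several known devices: quadratic majorants of the constraints \cite{AST}, the perspective relaxation \cite{FG}, and rounding of Shapley--Folkman type \cite{AE,AAE}. Analyzing thresholding through a three-point inequality follows \cite{LB,VYG}. Two further ideas handle the constraints. First, we majorize each function inside the penalty term, so that a step is a thresholding step for a Lagrangian and the required sparsity does not depend on the penalty parameter. Second, we measure progress by a ratio built from the distances to two comparison points, which requires no bound on the multipliers.

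Section \ref{sec:opt} recalls the first-order conditions and defines the objective levels that our methods reach. Section \ref{sec:relax} treats a class of separable relaxed problems. The methods and their convergence are the subject of Section \ref{sec:pd}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:end} some closing remarks.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $t^+=\max(t,0)$ entrywise. We write $e$ for the all-ones vector and $\bar J$ for the complement of $J$. A vector $x$ is \emph{$s$-sparse} if $\|x_J\|_0\le s$. The projection onto $\cX$ is $\cP_\cX$ and its normal cone is $\cN_\cX$. The matrices $\nabla g$ and $\nabla h$ are transposed Jacobians. We put $f_0=f$ and $f_i=g_i$ for $1\le i\le m$. For $\vr>0$ and $y\in\R^J$, let
\[
\Phi_\vr(x)=f(x)+\frac\vr2\big(\|[g(x)]^+\|^2+\|h(x)\|^2\big),\qquad
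q_\vr(x,y)=\Phi_\vr(x)+\frac\vr2\|x_J-y\|^2 .
\]

\section{Optimality conditions and admissible levels}\label{sec:opt}

We first recall the local conditions of \cite{LZ}. Let $x^*$ be feasible, and let $J^*\subseteq J$ be such that $x^*$ vanishes on $J\setminus J^*$. Call $(\lambda,\pi,\varpi)\in\R^m_+\times\R^p\times\R^n$ a \emph{multiplier triple} if $\lambda_ig_i(x^*)=0$ for all $i$ and $\varpi$ vanishes on $\bar J\cup J^*$. The \emph{first-order conditions} for $J^*$ ask for a multiplier triple with
\begin{equation}\label{kkt}
-\nabla f(x^*)-\nabla g(x^*)\lambda-\nabla h(x^*)\pi-\varpi\in\cN_\cX(x^*).
\end{equation}
\emph{Robinson's condition} for $J^*$, in its dual form, says that only the zero triple satisfies \eqref{kkt} with the term $\nabla f(x^*)$ deleted.

Our global results use the following structure.

\begin{assumption}\label{A}
\begin{itemize}
\item[(i)] The map $h$ is affine, and $\cX=\{x:\ x_j\in\cX_j\ (j\in J),\ x_{\bar J}\in\cX'\}$. Each $\cX_j$ is a closed, possibly unbounded, interval containing $0$, and $\cX'$ is nonempty, closed and convex.
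\item[(ii)] There are $L_0>0$, $L=(L_1,\dots,L_m)\ge0$ and real numbers $\mu_i\le L_i$ such that
\begin{equation}\label{curv}
\frac{\mu_i}2\|x-v\|^2\le f_i(x)-f_i(v)-\nabla f_i(v)^T(x-v)\le\frac{L_i}2\|x-v\|^2,\qquad 0\le i\le m.
\end{equation}
This holds for all $r$-sparse $x,v\in\cX$ in the case of \eqref{P1}, and for all $x,v\in\cX$ in the case of \eqref{P2}.
\item[(iii)] In the case of \eqref{P1}, $\br:=r-m-p\ge1$.
\end{itemize}
\end{assumption}

The $\mu_i$ may be negative, so (ii) holds whenever the gradients are Lipschitz continuous. For affine $g_i$ we take $L_i=\mu_i=0$. Our methods use the $L_i$ but not the $\mu_i$. We fix a point $v^0\in\cX$, which is $r$-sparse in the case of \eqref{P1} and need not be feasible.

\begin{definition}\label{def:adm}
Let $\tau\in\R$, and put $\tau_0=\tau$ and $\tau_1=\dots=\tau_m=0$. The level $\tau$ is \emph{admissible} for \eqref{P1} if there are $\gamma\in(0,1]$, $\gamma\br$-sparse points $u,\hat u\in\cX$ with $h(u)=h(\hat u)=0$, and $R>\|\hat u-v^0\|^2$, such that
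\begin{equation}\label{adm}
f_i(u)\le\tau_i,\qquad f_i(\hat u)+\frac R2(\gamma L_i-\mu_i)\le\tau_i,\qquad 0\le i\le m .
\end{equation}
\end{definition}

We will show that our PD method reaches every admissible level. The next proposition gives the main examples.

\begin{proposition}\label{examples}
Let Assumption \ref{A} hold, let $s\ge1$, and let $u$ be an $s$-sparse feasible point of \eqref{P1}.
\begin{itemize}
\item[(a)] If $\kappa\ge1$, $L_i\le\kappa\mu_i$ for $0\le i\le m$, and $r\ge\kappa s+m+p$, then $f(u)$ is admissible.
\item[(b)] Suppose that $\mu_0>0$ and $\mu_1,\dots,\mu_m\ge0$. Suppose that $v^0$ is $s$-sparse, $h(v^0)=0$ and $g(v^0)\le-\omega L$ for some $\omega>0$. Put
\begin{equation}\label{kappa}
\kappa=\frac{L_0}{\mu_0}+\frac{[f(v^0)-f(u)]^+}{\mu_0\,\omega}.
\end{equation}
If $r\ge\kappa s+m+p$, then $f(u)$ is admissible.
\item[(c)] If $\mu_0\ge0$, $g$ is affine and $s\le\br$, then every $\tau>f(u)+\frac{sL_0}{2\br}\|u-v^0\|^2$ is admissible.
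\end{itemize}
\end{proposition}

\begin{proof}
For (a), take $\gamma=1/\kappa$, $\hat u=u$ and any $R>\|u-v^0\|^2$. Then $\gamma L_i-\mu_i\le0$ for all $i$.

For (b), take $\gamma=1/\kappa$, $\hat u=v^0$ and $R=2\kappa\omega$. Then $\frac R2(\gamma L_i-\mu_i)=\omega(L_i-\kappa\mu_i)$. This is at most $\omega L_i$ for $i\ge1$, and it equals $-[f(v^0)-f(u)]^+$ for $i=0$.

For (c), take $\gamma=s/\br$, $\hat u=u$ and $R$ slightly larger than $\|u-v^0\|^2$.
\end{proof}

\section{A class of relaxed $l_0$ minimization problems}\label{sec:relax}

In this section $\cX$ is as in Assumption \ref{A}(i). We prove a three-point inequality for the perspective relaxation of sparse projection onto $\cX$. Let
\[
\cD=\{(x,z)\in\cX\times[0,1]^J:\ x_j\in z_j\cX_j\ \text{for all }j\in J\}.
\]
For $b\in\R^n$ and $(x,z)\in\cD$, let
\begin{equation}\label{Omega}
\Omega_b(x,z)=\sum_{j\in J:\,z_j>0}\frac{x_j^2}{z_j}+\|x_{\bar J}\|^2-2b^Tx+\|b\|^2 .
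\end{equation}
Both $\cD$ and $\Omega_b$ are convex. We have $\Omega_b(x,z)\ge\|x-b\|^2$, with equality when $z$ is binary. The sublevel sets of $\Omega_b$ in $\cD$ are compact. Indeed, they are bounded, on each of them $z_j\to0$ forces $x_j\to0$, and the terms of \eqref{Omega} that disappear in such a limit are nonnegative.

For $j\in J$ define the gain
\[
G_j(b)=\max_{w\in\cX_j}\,(2b_jw-w^2)\ge0 .
\]
For $\theta\ge0$, let $S_\theta(x)$ be obtained from $x$ by replacing $x_j$ with ${\rm sign}(x_j)(|x_j|-\theta)^+$ for each $j\in J$. The map $S_\theta$ sends $\cX$ into $\cX$ and does not enlarge supports.

\begin{proposition}\label{three}
Let $(x,z)$ minimize $\Omega_b(x,z)+\theta^2e^Tz$ over $\cD$. Then for all $u\in\cX$ and $\gamma\in(0,1]$,
\begin{equation}\label{3pt}
\Omega_b(x,z)+\theta^2e^Tz+(1-\gamma)\|u-S_\theta(x)\|^2\le\|u-b\|^2+\frac{\theta^2}\gamma\|u_J\|_0 .
\end{equation}
\end{proposition}

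\begin{proof}
The problem and \eqref{3pt} both split into the block $\bar J$ and the single coordinates $j\in J$. The vector $x_{\bar J}$ is the projection of $b_{\bar J}$ onto $\cX'$. Hence $\|x_{\bar J}-b_{\bar J}\|^2+\|u_{\bar J}-x_{\bar J}\|^2\le\|u_{\bar J}-b_{\bar J}\|^2$, which settles that block.

Fix $j\in J$ and drop the index. Write $G=G_j(b)$ and $v=S_\theta(x)_j$, and let $\bar w$ be the projection of $b$ onto $\cX_j$. The projection inequality reads
\begin{equation}\label{gain}
2bw-w^2\le G-(w-\bar w)^2\qquad\text{for all }w\in\cX_j .
\end{equation}
Taking $w=0$ gives $\bar w^2\le G$. A pair $(zw,z)$ with $w\in\cX_j$ contributes $b^2+z(w^2-2bw+\theta^2)$ to the objective. So the optimal contribution is $b^2-(G-\theta^2)^+$, we have $x=z\bar w$, and $z=1$ if $G>\theta^2$. It remains to prove
\begin{equation}\label{coord}
-(G-\theta^2)^++(1-\gamma)(u-v)^2+2bu-u^2\le\frac{\theta^2}\gamma\|u\|_0 .
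\end{equation}

Suppose first that $G\le\theta^2$. Then $|x|\le|\bar w|\le\theta$, so $v=0$ and the left side of \eqref{coord} is $2bu-\gamma u^2$. This vanishes if $u=0$. In general it equals $[2b(\gamma u)-(\gamma u)^2]/\gamma$, which is at most $G/\gamma\le\theta^2/\gamma$ because $\gamma u\in\cX_j$.

Suppose now that $G>\theta^2$, so that $x=\bar w$. If $u=0$, then \eqref{coord} follows from $v^2\le(\bar w^2-\theta^2)^+\le G-\theta^2$. If $u\ne0$, then by \eqref{gain} the left side of \eqref{coord} is at most
\[
\theta^2+(1-\gamma)(u-v)^2-(u-\bar w)^2\ \le\ \theta^2+\frac{1-\gamma}\gamma(\bar w-v)^2\ \le\ \frac{\theta^2}\gamma .
\]
The first inequality is equivalent to $[\gamma(u-\bar w)-(1-\gamma)(\bar w-v)]^2\ge0$. The second uses $|\bar w-v|\le\theta$.
\end{proof}

The version with a budget reduces to the preceding one.

\begin{proposition}\label{budget}
Let $1\le\br\le|J|$ be an integer, and let $(x,z)$ minimize $\Omega_b$ over $\{(x,z)\in\cD:e^Tz\le\br\}$. Let $\theta^2$ be the $(\br+1)$st largest of the gains $G_j(b)$, with $\theta=0$ if $\br=|J|$. Then $(x,z)$ minimizes $\Omega_b(x,z)+\theta^2e^Tz$ over $\cD$, and $\theta^2e^Tz=\theta^2\br$.
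\end{proposition}

\begin{proof}
Let $I$ index $\br$ largest gains, and put $c=\|b_J\|^2+{\rm dist}^2(b_{\bar J},\cX')-\sum_{j\in I}G_j(b)$. By the preceding proof, the minimum of $\Omega_b+\theta^2e^Tz$ over $\cD$ is $c+\theta^2\br$. The value $c$ of $\Omega_b$ is attained at a point whose second component is the indicator of $I$, so $\Omega_b(x,z)\le c$. Also $\theta^2e^Tz\le\theta^2\br$. Both inequalities must therefore be equalities.
\end{proof}

\section{Penalty decomposition methods with global guarantees}\label{sec:pd}

We now describe the methods and prove their convergence. As in \cite{LZ}, the minimizations over $x$ in the PD methods are assumed to have solutions. This is automatic if all level sets of $f$ in $\cX$ are compact.

\subsection{Penalty decomposition method for problem \eqref{P1}}\label{sec:pd1}

Under Assumption \ref{A}, define for $v\in\cX$ the convex functions
\[
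M_i(x,z)=f_i(v)+\nabla f_i(v)^T(x-v)+\frac{L_i}2\Omega_v(x,z),\qquad 0\le i\le m,
\]
and consider the convex problem
\begin{equation}\label{model}
\min\Big\{M_0(x,z)+\frac\vr2\sum_{i=1}^m\big([M_i(x,z)]^+\big)^2+\frac\vr2\|h(x)\|^2:\ (x,z)\in\cD,\ e^Tz\le\br\Big\}.
\end{equation}
The restart points are produced by the following method.

\medskip\noindent{\bf Shrinkage method for \eqref{P1}:}\\
Given $\vr>0$ and an integer $T\ge1$, perform these steps for $l=0,\dots,T-1$.
\begin{itemize}
\item[1)] With $v=v^l$, find a solution $(x^l,z^l)$ of \eqref{model} such that $x^l$ is $r$-sparse (see Lemma \ref{sparse}).
\item[2)] Put $\lambda_0=1$, $\lambda_i=\vr[M_i(x^l,z^l)]^+$ for $1\le i\le m$, $\pi=\vr h(x^l)$, and
\[
\Lambda=\sum_{i=0}^m\lambda_iL_i,\qquad b=v^l-\frac1\Lambda\Big(\sum_{i=0}^m\lambda_i\nabla f_i(v^l)+\nabla h(v^l)\pi\Big).
\]
\item[3)] Compute $\theta$ from $b$ as in Proposition \ref{budget}, and set $v^{l+1}=S_\theta(x^l)$.
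\end{itemize}
Return a point $\hat x\in\{x^0,\dots,x^{T-1}\}$ with the least value of $\Phi_\vr$.

\medskip
Let $\cY=\{y\in\R^J:\|y\|_0\le r\}$.

\medskip\noindent{\bf Penalty decomposition method for \eqref{P1}:}\\
Choose tolerances $\epsilon_k>0$, integers $T_k\ge0$, $\vr_0>0$, $\sigma>1$ and $\bar y^0\in\cY$. If Assumption \ref{A} is not available, take all $T_k=0$. If a feasible point $x^\feas$ is known, choose a finite $\Upsilon\ge\max\{f(x^\feas),\min_{x\in\cX}q_{\vr_0}(x,\bar y^0)\}$. Otherwise let $\Upsilon=+\infty$. Perform these steps for $k=0,1,\dots$
\begin{itemize}
\item[0)] If $T_k=0$, let $y^k_0=\bar y^k$. Otherwise run the shrinkage method from $v^0$ with $(\vr,T)=(\vr_k,T_k)$, and call its output $\hat x^k$. Let $y^k_0$ be a vector $y\in\{\bar y^k,\hat x^k_J\}$ with the smaller value of $\min_{x\in\cX}q_{\vr_k}(x,y)$.
\item[1)] For $l=0,1,\dots$ compute
\[
x^k_{l+1}\in\Arg\min_{x\in\cX}q_{\vr_k}(x,y^k_l),\qquad y^k_{l+1}\in\Arg\min_{y\in\cY}q_{\vr_k}(x^k_{l+1},y),
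\]
until $(x^k,y^k):=(x^k_{l+1},y^k_{l+1})$ satisfies
\begin{equation}\label{stop}
\|\cP_\cX(x^k-\nabla_xq_{\vr_k}(x^k,y^k))-x^k\|\le\epsilon_k .
\end{equation}
\item[2)] Put $\vr_{k+1}=\sigma\vr_k$.
\item[3)] Put $\bar y^{k+1}=y^k$ if $\min_{x\in\cX}q_{\vr_{k+1}}(x,y^k)\le\Upsilon$, and $\bar y^{k+1}=x^\feas_J$ if not.
\end{itemize}

\begin{remark}
With all $T_k=0$ and $\Upsilon<\infty$, this is the method of \cite{LZ}. Step 0) needs neither $s$ nor $\kappa$. Each of its iterations evaluates the $f_i$ and their gradients at $r$-sparse points only, and solves one explicit convex program and one linear program.
\end{remark}

We first check that the shrinkage method is well defined.

\begin{lemma}\label{sparse}
Problem \eqref{model} has a solution. From any solution, one linear program produces a solution whose $x$-component is $r$-sparse.
\end{lemma}

\begin{proof}
The objective is lower semicontinuous and at least $M_0$. Up to a constant, $M_0$ equals $\frac{L_0}2\Omega_{b'}$ with $b'=v-\nabla f(v)/L_0$. So the sublevel sets are compact, and a solution $(x,z)$ exists.

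Put $w_j=x_j/z_j$ if $z_j>0$, and $w_j=0$ otherwise. For $\xi\in[0,1]^J$, let $x(\xi)$ have the entries $\xi_jw_j$ on $J$ and agree with $x$ on $\bar J$. Then $(x(\xi),\xi)\in\cD$. By \eqref{Omega}, each $M_i(x(\xi),\xi)$ is affine in $\xi$. The $m+p+1$ affine equations
\begin{equation}\label{LP}
M_i(x(\xi),\xi)=M_i(x,z)\quad(0\le i\le m),\qquad h(x(\xi))=h(x)
\end{equation}
define a polytope in $[0,1]^J$ that contains $z$. Let $\xi$ be a vertex of it that minimizes $e^T\xi$. Then $e^T\xi\le\br$, so $(x(\xi),\xi)$ solves \eqref{model}. A vertex has at most $m+p+1$ fractional entries. If $\xi$ has none, then $\|\xi\|_0\le\br$. Otherwise at most $\br-1$ of its entries equal $1$, and $\|\xi\|_0\le\br+m+p=r$.
\end{proof}

Consequently all $x^l$ and $v^l$ are $r$-sparse points of $\cX$. With the quantities of step 2) at iteration $l$, put
\[
W_l=\sum_{i=0}^m\lambda_iM_i(x^l,z^l)+\pi^Th(x^l),\qquad a_l=1-\frac1\Lambda\sum_{i=0}^m\lambda_i\mu_i .
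\]
Note that $\Lambda\ge L_0>0$.

\begin{lemma}\label{step}
At iteration $l$ of the shrinkage method,
\begin{equation}\label{value}
\Phi_\vr(x^l)\le W_l-\frac1{2\vr}\sum_{i=1}^m\lambda_i^2 .
\end{equation}
Moreover, for every $\gamma\in(0,1]$ and every $\gamma\br$-sparse $w\in\cX$ with $h(w)=0$,
\begin{equation}\label{onestep}
\frac2\Lambda\Big(W_l-\sum_{i=0}^m\lambda_if_i(w)\Big)+(1-\gamma)\|w-v^{l+1}\|^2\le a_l\|w-v^l\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound in \eqref{curv} and the inequality $\Omega_{v^l}(x^l,z^l)\ge\|x^l-v^l\|^2$ give $f_i(x^l)\le M_i(x^l,z^l)$ for all $i$. So $\Phi_\vr(x^l)$ is at most the optimal value of \eqref{model}. That value is $W_l-(\sum_{i\ge1}\lambda_i^2+\|\pi\|^2)/(2\vr)$, and \eqref{value} follows.

Write the objective of \eqref{model} as $\Pi(H(x,z))$, where $H=(M_0,\dots,M_m,h)$. The function $\Pi$ is continuously differentiable and nondecreasing in its first $m+1$ arguments. Its gradient at $H^l:=H(x^l,z^l)$ is $(\lambda_0,\dots,\lambda_m,\pi)$. The $M_i$ are convex and $h$ is affine. Hence, for every feasible $(x,z)$ and $t\in[0,1]$, optimality gives
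\[
\Pi(H^l)\le\Pi\big((1-t)H^l+tH(x,z)\big).
\]
Differentiating at $t=0$ shows that $(x^l,z^l)$ minimizes $\sum_i\lambda_iM_i+\pi^Th$ over the feasible set of \eqref{model}. By \eqref{Omega} and the definition of $b$, there is a constant $c$ with
\begin{equation}\label{lagr}
\sum_{i=0}^m\lambda_iM_i(x,z)+\pi^Th(x)=c+\frac\Lambda2\Omega_b(x,z)\qquad\text{on }\cD .
\end{equation}
Propositions \ref{budget} and \ref{three} therefore apply. As $\|w_J\|_0\le\gamma\br$, they yield
\[
\Omega_b(x^l,z^l)+(1-\gamma)\|w-v^{l+1}\|^2\le\|w-b\|^2=\Omega_b(w,e).
\]
By \eqref{lagr} and $h(w)=0$, this means
\[
W_l+\frac\Lambda2(1-\gamma)\|w-v^{l+1}\|^2\le\sum_{i=0}^m\lambda_iM_i(w,e).
\]
Finally, the lower bound in \eqref{curv} gives $M_i(w,e)\le f_i(w)+\frac12(L_i-\mu_i)\|w-v^l\|^2$. This proves \eqref{onestep}.
\end{proof}

The factor $a_l$ depends on the multipliers and may exceed $1-\gamma$, so the distance to a comparison point can grow. The second point $\hat u$ in Definition \ref{def:adm} controls this growth.

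\begin{theorem}\label{inner}
Let Assumption \ref{A} hold, and let $\tau$ be admissible with data $\gamma,u,\hat u,R$. Let $\gamma_0\in(0,\gamma]$ satisfy $\|u_J\|_0\le\gamma_0\br$. Put
\[
C=\frac{R\,\|u-v^0\|^2}{2(R-\|\hat u-v^0\|^2)},\qquad \varepsilon=C\min\Big\{\frac1T,\ \exp(-(\gamma-\gamma_0)T)\Big\}.
\]
Then, for every $\vr>0$, the output of the shrinkage method satisfies
\[
\Phi_\vr(\hat x)\le\tau+L_0\varepsilon+\frac\vr2\|L\|^2\varepsilon^2 .
\]
\end{theorem}

\begin{proof}
Let $\delta_l=(W_l-\tau)/\Lambda$, with the $\Lambda$ of iteration $l$. We claim that $\delta_l\le\varepsilon$ for some $l<T$. Suppose instead that $\delta_l>\varepsilon\ge0$ for all $l<T$. Put
\[
E_l=\|u-v^l\|^2,\qquad Z_l=R-\|\hat u-v^l\|^2\le R .
\]
Since $\lambda_0=1$ and $\lambda_i\ge0$, condition \eqref{adm} gives
\[
\sum_{i=0}^m\lambda_if_i(u)\le\tau,\qquad \sum_{i=0}^m\lambda_if_i(\hat u)\le\tau-\frac{\Lambda R}2\big(a_l-(1-\gamma)\big).
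\]
Apply \eqref{onestep} to $(u,\gamma_0)$ and to $(\hat u,\gamma)$. We obtain
\begin{equation}\label{pair}
(1-\gamma_0)E_{l+1}+2\delta_l\le a_lE_l,\qquad a_lZ_l+2\delta_l\le(1-\gamma)Z_{l+1}.
\end{equation}
The first inequality forces $a_l>0$. Since $Z_0>0$, the second shows by induction that $\gamma<1$, $Z_{l+1}>0$ and $a_l\le(1-\gamma)Z_{l+1}/Z_l$.

Let $Q_l=E_l/Z_l\ge0$. Dividing the first inequality in \eqref{pair} by $Z_{l+1}\in(0,R]$ gives
\[
(1-\gamma_0)Q_{l+1}+2\delta_l/R\le(1-\gamma)Q_l .
\]
With $\beta=(1-\gamma)/(1-\gamma_0)\le1-(\gamma-\gamma_0)$, it follows that
\[
Q_{l+1}<\beta Q_l-2\varepsilon/R\qquad(0\le l<T).
\]
Note that $RQ_0/2=C$. Summing and using $\beta\le1$ gives $\varepsilon<C/T$. Also $2\varepsilon/R<\beta Q_{T-1}\le\beta^TQ_0$, so $\varepsilon<C\exp(-(\gamma-\gamma_0)T)$. Together these contradict the definition of $\varepsilon$, and the claim follows.

Take $l$ with $W_l\le\tau+\Lambda\varepsilon$. By \eqref{value},
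\[
\Phi_\vr(x^l)\le\tau+L_0\varepsilon+\sum_{i=1}^m\Big(\lambda_iL_i\varepsilon-\frac{\lambda_i^2}{2\vr}\Big)\le\tau+L_0\varepsilon+\frac\vr2\|L\|^2\varepsilon^2 .\qedhere
\]
\end{proof}

We can now prove the main theorem. When $\Upsilon<\infty$, statements (a) and (c) are the feasibility and stationarity conclusions of \cite[Theorem 4.4]{LZ}, and we repeat the argument given there. The improvements are (b), (d) and the case $\Upsilon=+\infty$.

\begin{theorem}\label{main1}
Let $\{(x^k,y^k)\}$ be generated by the PD method for \eqref{P1} with $\epsilon_k\to0$. Suppose that $\{x\in\cX:f(x)\le t\}$ is compact for every real $t\le\Upsilon$. Suppose also that $\Upsilon<\infty$, or that the hypotheses of {\rm(b)} hold and some admissible level exists.
\begin{itemize}
\item[(a)] The sequence is bounded. Every accumulation point $(x^*,y^*)$ has $x^*_J=y^*$, and $x^*$ is feasible for \eqref{P1}.
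\item[(b)] If Assumption \ref{A} holds and $T_k/\sqrt{\vr_k}\to\infty$, then $f(x^*)\le\tau$ for every admissible level $\tau$. In particular, in the situations of Proposition \ref{examples}(a) and (b),
\[
f(x^*)\le f(u)\qquad\text{whenever}\qquad r\ge\kappa s+m+p .
\]
\end{itemize}
Let $K$ be a subsequence along which $(x^k,y^k)\to(x^*,y^*)$ and all $y^k$ vanish outside one set $J^*\subseteq J$ with $|J^*|=r$. Such $K$ and $J^*$ exist for every accumulation point.
\begin{itemize}
\item[(c)] If Robinson's condition for $J^*$ holds at $x^*$, then so do the first-order conditions \eqref{kkt}.
\item[(d)] Suppose that $f$ and the $g_i$ are convex, $h$ is affine, and $\sqrt{\vr_k}\,\epsilon_k\to0$. Then, with no constraint qualification, $x^*$ minimizes $f$ over the feasible points that vanish on $J\setminus J^*$. If also $\|x^*_J\|_0=r$, then $x^*$ is a local minimizer of \eqref{P1}.
\end{itemize}
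\end{theorem}

\begin{proof}
The values of $q_{\vr_k}$ in step 1) do not increase. They start at $\min_xq_{\vr_k}(x,y^k_0)$, which is at most $\Upsilon$ by steps 0) and 3). So the BCD iterates are bounded. By \cite[Theorem 4.3(b)]{LZ}, a BCD sequence with an accumulation point meets \eqref{stop} after finitely many steps. Thus $(x^k,y^k)$ is defined, and $q_{\vr_k}(x^k,y^k)\le\Upsilon$.

If $T_k\ge1$, step 0) also gives
\[
q_{\vr_k}(x^k,y^k)\le q_{\vr_k}(\hat x^k,\hat x^k_J)=\Phi_{\vr_k}(\hat x^k).
\]
Under the hypotheses of (b), Theorem \ref{inner} with $\gamma_0=\gamma$ now shows that, for every admissible $\tau$ and all large $k$,
\begin{equation}\label{qbound}
f(x^k)\le q_{\vr_k}(x^k,y^k)\le\tau+\frac{L_0C}{T_k}+\frac{\vr_k\|L\|^2C^2}{2T_k^2}.
\end{equation}
The right side tends to $\tau$, which proves (b).

In either case of the theorem, there is a real $t\le\Upsilon$ with $q_{\vr_k}(x^k,y^k)\le t$ for all $k$. Hence $\{x^k\}$ lies in a compact set, and
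\begin{equation}\label{resid}
\|[g(x^k)]^+\|+\|h(x^k)\|+\|x^k_J-y^k\|=O(\vr_k^{-1/2}).
\end{equation}
As $\cY$ is closed, (a) follows. The sets $K$ and $J^*$ exist because $J$ has finitely many subsets.

Let $d^k$ be the vector inside the norm in \eqref{stop}, and put $\nabla^k=\nabla_xq_{\vr_k}(x^k,y^k)$. Then
\begin{equation}\label{normal}
\|d^k\|\le\epsilon_k,\qquad -\nabla^k-d^k\in\cN_\cX(x^k+d^k).
\end{equation}
The vector $y^k$ is a projection of $x^k_J$ onto $\cY$. So it agrees with $x^k_J$ on its support, and it equals $x^k_J$ if $\|y^k\|_0<r$. Therefore
\begin{equation}\label{agree}
y^k_j=x^k_j\qquad(j\in J^*,\ k\in K).
\end{equation}

To prove (c), write $\nabla^k=\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\pi^k+\varpi^k$, where
\[
\lambda^k=\vr_k[g(x^k)]^+,\qquad\pi^k=\vr_kh(x^k),\qquad\varpi^k_J=\vr_k(x^k_J-y^k),\qquad\varpi^k_{\bar J}=0 .
\]
By \eqref{agree} and the continuity of $g$, these are multiplier triples at $x^*$ for large $k\in K$. Suppose that they are unbounded along $K$. Divide the inclusion in \eqref{normal} by their norms and pass to a subsequential limit. Since $\cN_\cX$ has a closed graph, we get a nonzero triple that violates Robinson's condition. So the triples are bounded, and by \eqref{normal} each of their accumulation points satisfies \eqref{kkt}.

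To prove (d), let $u$ be feasible and vanish on $J\setminus J^*$. By \eqref{resid}, $\|\nabla^k\|=O(\sqrt{\vr_k})$. So \eqref{normal} gives
\[
(\nabla^k)^T(u-x^k)\ \ge\ (\nabla^k)^Td^k-(d^k)^T(u-x^k-d^k)\ \longrightarrow\ 0 .
\]
For $k\in K$ we have $(y^k-x^k_J)^T(u_J-y^k)=0$, because the first factor vanishes on $J^*$ and the second on $J\setminus J^*$. Since $q_{\vr_k}$ is jointly convex,
\[
f(u)=q_{\vr_k}(u,u_J)\ge q_{\vr_k}(x^k,y^k)+(\nabla^k)^T(u-x^k)\ge f(x^k)-o(1).
\]
Hence $f(u)\ge f(x^*)$. If $\|x^*_J\|_0=r$, then every feasible point near $x^*$ vanishes on $J\setminus J^*$, so $x^*$ is a local minimizer.
\end{proof}

\begin{remark}
Consider the situations of Proposition \ref{examples}(a) and (b). If $u$ is an optimal solution of \eqref{P1}, then every accumulation point is a global minimizer. If $r\ge2\kappa s+m+p$, one can take $\gamma-\gamma_0=1/(2\kappa)$ in Theorem \ref{inner}. The shrinkage method then converges linearly at a rate independent of $\vr$, and the conclusion $f(x^*)\le f(u)$ needs only $T_k/k\to\infty$.
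\end{remark}

\subsection{Penalty decomposition method for problem \eqref{P2}}

For problem \eqref{P2} we change the two methods and Definition \ref{def:adm} as follows.

\medskip\noindent{\bf Shrinkage method for \eqref{P2}:} In \eqref{model}, delete the constraint $e^Tz\le\br$ and add $\nu e^Tz$ to the objective. In step 1), take a solution with
\begin{equation}\label{count}
\|x^l_J\|_0\le e^Tz^l+m+p .
\end{equation}
In step 3), use $\theta=\sqrt{2\nu/\Lambda}$. Return an iterate with the least value of $\Phi_\vr(x)+\nu\|x_J\|_0$.

\medskip\noindent{\bf Penalty decomposition method for \eqref{P2}:} Replace $\cY$ by $\R^J$ and $q_\vr(x,y)$ by $q_\vr(x,y)+\nu\|y\|_0$. In the choice of $\Upsilon$, replace $f(x^\feas)$ by $f(x^\feas)+\nu\|x^\feas_J\|_0$.

\medskip
A level is \emph{admissible for} \eqref{P2} if Definition \ref{def:adm} holds with no sparsity restriction on $u$ and $\hat u$, and with $f_0(w)$ replaced by $f(w)+(\nu/\gamma)\|w_J\|_0$ in \eqref{adm}.

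\begin{theorem}\label{main2}
Let $\{(x^k,y^k)\}$ be generated by the PD method for \eqref{P2}, under the general hypotheses of Theorem \ref{main1}. Let $(x^*,y^*)$ be any accumulation point, and put $J^*=\{j\in J:x^*_j\neq0\}$.
\begin{itemize}
\item[(a)] The sequence is bounded, $x^*_J=y^*$, and $x^*$ is feasible for \eqref{P2}.
\item[(b)] If Assumption \ref{A} holds and $T_k/\sqrt{\vr_k}\to\infty$, then $f(x^*)+\nu\|x^*_J\|_0\le\tau+\nu(m+p)$ for every admissible $\tau$. In particular, if $\kappa\ge1$ and $L_i\le\kappa\mu_i$ for all $i$, then every feasible $u$ satisfies
\[
f(x^*)+\nu\|x^*_J\|_0\le f(u)+\nu\big(\kappa\|u_J\|_0+m+p\big).
\]
\item[(c)] If Robinson's condition for $J^*$ holds at $x^*$, then so do the first-order conditions \eqref{kkt}.
\item[(d)] If $f$ and the $g_i$ are convex, $h$ is affine, and $\sqrt{\vr_k}\,\epsilon_k\to0$, then $x^*$ is a local minimizer of \eqref{P2}. No constraint qualification is needed.
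\end{itemize}
\end{theorem}

\begin{proof}
A solution with \eqref{count} is obtained as in Lemma \ref{sparse}. Omit the equation $i=0$ from \eqref{LP}, and take a vertex that minimizes $M_0(x(\xi),\xi)+\nu e^T\xi$. It gives a solution of the model problem and has at most $m+p$ fractional entries.

Add $\nu e^Tz^l$ to $W_l$. By \eqref{count}, inequality \eqref{value} holds with left side $\Phi_\vr(x^l)+\nu\|x^l_J\|_0-\nu(m+p)$. The argument leading to \eqref{lagr} shows that $(x^l,z^l)$ minimizes
\[
\frac\Lambda2\Omega_b(x,z)+\nu e^Tz=\frac\Lambda2\big(\Omega_b(x,z)+\theta^2e^Tz\big)
\]
over $\cD$. Proposition \ref{three} then gives \eqref{onestep} for every $w\in\cX$ with $h(w)=0$, with $f_0(w)$ replaced by $f(w)+(\nu/\gamma)\|w_J\|_0$. The proof of Theorem \ref{inner} uses only \eqref{adm}, \eqref{value} and \eqref{onestep}. With $\gamma_0=\gamma$, it yields the analogue of \eqref{qbound}:
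\[
f(x^k)+\nu\|y^k\|_0\le q_{\vr_k}(x^k,y^k)+\nu\|y^k\|_0\le\tau+\nu(m+p)+o(1).
\]

The BCD loops stop by \cite[Theorem 4.7(b)]{LZ}, the counterpart of the result quoted above. Statement (a), \eqref{resid} and \eqref{normal} follow as before. The first claim in (b) follows from the lower semicontinuity of $\|\cdot\|_0$. For the second, take $\gamma=1/\kappa$ and $\hat u=u$.

Let $(x^k,y^k)\to(x^*,y^*)$ along $K$. The $y$-step gives $y^k_j=x^k_j$ whenever $y^k_j\ne0$. For large $k\in K$ the support of $y^k$ contains $J^*$. So \eqref{agree} holds for these $k$, and $(y^k-x^k_J)^T(u_J-y^k)=0$ for every $u$ that vanishes on $J\setminus J^*$. The proofs of Theorem \ref{main1}(c) and (d) therefore apply. They give (c), and they show that $x^*$ minimizes $f$ over the feasible points that vanish on $J\setminus J^*$.

A feasible point near $x^*$ is nonzero on $J^*$. If it has no other nonzero entry in $J$, it is no better than $x^*$. If it has one, the $l_0$ term increases by at least $\nu$, which near $x^*$ outweighs the change in $f$. This proves (d).
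\end{proof}

\section{Lower bounds}\label{sec:lower}

The constraints enter \eqref{headline} in two places: the term $m+p$ and the second term of \eqref{kappa}. We show that neither can be reduced by a constant factor. In this section $\cX=\R^n$, $J=\{1,\dots,n\}$ and $\nabla^2f=I$, so $L_0=\mu_0=1$. The origin is feasible in all instances.

\subsection{The number of constraints}

We use the following theorem of Guruswami and Raghavendra \cite{GR}. For every $\eta\in(0,1/2)$, given $N$ linear equations with integer coefficients, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(i)] some integer vector satisfies at least $(1-\eta)N$ of the equations;
\item[(ii)] no real vector satisfies more than $\eta N$ of them.
\end{itemize}

\begin{proposition}\label{hard}
Fix $c\ge1$ and $\delta\in(0,1)$, and let $f(x)=\frac12\|x-(0,\dots,0,1)^T\|^2$. Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm does the following. Given $A\in\mathbb{Q}^{p\times n}$ and $s$, it returns $x$ with
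\[
Ax=0,\qquad\|x\|_0\le cs+(1-\delta)p,\qquad f(x)\le\min\{f(u):Au=0,\ \|u\|_0\le s\}+\tfrac14 .
\]
\end{proposition}

\begin{proof}
Take a rational $\eta$ with $0<\eta\le\delta/(2c+2)$, and a system $Bw=d$ with $N>2c/\delta$ equations. By Cramer's rule we can compute an integer $H\ge1$ of polynomial bit length such that every solvable subsystem has a real solution $w$ with $\|d-Bw\|\le H$. The subspace
\[
V=\Big\{\Big(\frac{td-Bw}{2H},\ t\Big):\ w\text{ real},\ t\in\R\Big\}\subseteq\R^{N+1}
\]
is nonzero. So it is the kernel of a rational matrix $A$ with $p\le N$ rows, computable in polynomial time. Let $s=\lfloor\eta N\rfloor+1$.

In case (i), $V$ contains an $s$-sparse point with $t=1$ and $f\le1/8$. The output then has $f(x)\le3/8<1/2$, so its last entry is nonzero.

In case (ii), a point of $V$ with $t\ne0$ has at least $(1-\eta)N$ nonzeros. This exceeds $c\eta N+c+(1-\delta)N\ge cs+(1-\delta)p$. So the last entry of the output is zero, and the algorithm distinguishes the two cases.
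\end{proof}

\begin{remark}
The system $Ax=0$ can be written as $p+1$ inequalities, so the coefficient of $m$ is optimal too. Taking $\cX=\ker A$ shows that the box in Assumption \ref{A}(i) cannot be replaced by an arbitrary convex set. Taking the single constraint $\|Ax\|^2\le0$ shows that, in Proposition \ref{examples}(a), the condition on the $g_i$ cannot be weakened to convexity.
\end{remark}

\subsection{The slack at the starting point}

The next bound needs no complexity assumption. It uses the familiar device of hiding a planted solution inside a symmetric instance; see, for example, \cite{V}.

\begin{proposition}\label{oracle}
Let $1\le\kappa_1<\kappa_2$. There is $c>0$ such that for every integer $s\ge1$ there is a finite family of instances with $m=1$, $p=0$, $v^0=0$ and a common objective $f$, with the following properties.
\begin{itemize}
\item[(a)] In each instance $g$ is convex with Lipschitz gradient, $g(0)<0$, and there is an $s$-sparse feasible $u$ for which the number \eqref{kappa} is at most $\kappa_2$.
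\item[(b)] Let a randomized algorithm evaluate $(g,\nabla g)$ at no more than $N$ points. On some instance, the probability that it returns $x$ with $g(x)\le0$, $\|x\|_0\le\kappa_1s$ and $f(x)<f(u)+cs$ is at most $(N+1)\exp(-cs)$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $\lambda$ with $\kappa_1<1+\lambda<\kappa_2$. Then choose $\eta\in(0,1/2)$ so small that
\[
1+(1+\eta)(\lambda+\eta/2)\le\kappa_2,\qquad c_0:=\frac12-\frac{\kappa_1}{2(1+\lambda)}-2\lambda\eta>0 .
\]
Put $c=\min\{c_0,\eta^2/4\}$. Split $n=Bs$ coordinates into $s$ blocks of size $B=\lceil4/\eta^2\rceil$. The instances are indexed by the binary vectors $u$ with exactly one nonzero in each block. With $\chi(x)=\sqrt{1+\|x\|^2}$, define
\[
\varphi(x)=\frac{u^Tx}{\sqrt s}-\eta\chi(x),\qquad F(x)=\frac12\|x\|^2-\frac12\big([\varphi(x)]^+\big)^2,
\]
\[
f(x)=\frac12\|x\|^2-\Big(1+\frac\lambda\eta\Big)e^Tx,\qquad g(x)=F(x)-F(u)+\frac{e^Tx-s}\eta .
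\]
The number $F(u)$ is the same for all $u$. Since $(1-2\eta)\sqrt s\le\varphi(u)\le\sqrt s$, it lies in $[0,2\eta s]$.

(a) On the open convex set $\{\varphi>0\}$ we have
\[
\nabla^2F=I-\nabla\varphi\nabla\varphi^T+\eta\varphi\nabla^2\chi,\qquad
\|\nabla\varphi\|^2\le1-\frac{2\eta\,u^Tx}{\sqrt s\,\chi}+\eta^2\le1 .
\]
Also $\varphi\le\chi$ and $0\preceq\nabla^2\chi\preceq I/\chi$. So $0\preceq\nabla^2F\preceq(1+\eta)I$ on this set. Elsewhere $F(x)=\frac12\|x\|^2$, and $F$ is continuously differentiable. Restricting to lines shows that $g$ satisfies \eqref{curv} with $\mu_1=0$ and $L_1=1+\eta$.

We have $g(u)=0$ and $g(0)\le-s/\eta$, so we may take $\omega=s/(\eta(1+\eta))$. Since $f(0)-f(u)=(\frac12+\frac\lambda\eta)s$, the number \eqref{kappa} equals $1+(1+\eta)(\lambda+\eta/2)\le\kappa_2$.

(b) Draw $u$ uniformly, and fix $x\neq0$. Then $u^Tx$ is a sum of $s$ independent terms. Its mean is $e^Tx/B\le\frac\eta2\sqrt s\|x\|$, and the squared ranges of the terms sum to at most $2\|x\|^2$. Hoeffding's inequality gives
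\[
\Pr[\varphi(x)\ge0]\le\Pr\big[u^Tx\ge\eta\sqrt s\|x\|\big]\le\exp(-\eta^2s/4).
\]
For $x=0$ we always have $\varphi(x)<0$.

Let $\tilde g$ be $g$ with the term $F(x)$ replaced by $\frac12\|x\|^2$. It does not depend on $u$. Fix the random choices of the algorithm and run it on $\tilde g$. With probability at least $1-(N+1)\exp(-cs)$ over $u$, we have $\varphi<0$ at all its queries and at its output $x$. In that event the run on $g$ is identical. If moreover $g(x)\le0$ and $\|x\|_0\le\kappa_1s$, then
\begin{align*}
f(x)\ge f(x)+\lambda g(x)&=\frac{1+\lambda}2\|x\|^2-e^Tx-\lambda F(u)-\frac{\lambda s}\eta\\
&\ge-\frac{\kappa_1s}{2(1+\lambda)}-2\lambda\eta s-\frac{\lambda s}\eta\ =\ f(u)+c_0s .
\end{align*}
Averaging over the random choices bounds the success probability for a random $u$, and hence for some fixed $u$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

With one added restart step, the PD methods keep their local guarantees and also reach the value of the best feasible $s$-sparse point using $\kappa s+m+p$ nonzeros. The contribution of the constraints to this count is optimal in the senses of Propositions \ref{hard} and \ref{oracle}.

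Some limitations remain. The global bounds do not cover nonlinear equality constraints, and the methods need the constants $L_i$. Local minimality for \eqref{P1} still requires $\|x^*_J\|_0=r$, as in \cite{LZ}. An iteration of the shrinkage method costs more than a plain thresholding step, and we have not tested it numerically.

\section*{Appendix}

We show that Theorem \ref{main1}(b) fails without step 0). Let $r\ge3$, $n=r+2$, $\cX=\R^n$, $J=\{1,\dots,n\}$, $m=0$ and $c>1$. Put
\[
f(x)=\frac12(x_1-c)^2+\frac12x_2^2+\frac12\sum_{j\ge3}(x_j-1)^2,\qquad h(x)=x_1-cx_2 .
\]
The point $u=(c,1,0,\dots,0)^T$ is feasible, and $f(u)=(r+1)/2$. Proposition \ref{examples}(a) applies with $\kappa=1$, $s=2$ and $p=1$.

Run the method of \cite{LZ} with $x^\feas=\bar y^0=0$, any $\vr_0$, $\sigma$ and $\Upsilon$, and $\epsilon_k\to0$. We claim that every $y$ it generates satisfies
\begin{equation}\label{inv}
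y\ge0,\qquad y_2=0,\qquad y_1\le cy_j\ \text{ for at least $r-1$ indices }j\ge3 .
\end{equation}
This is true for $y=0$. If $y$ satisfies \eqref{inv}, the $x$-step gives
\[
x_j=\frac{1+\vr y_j}{1+\vr}\quad(j\ge3),\qquad x_2=\frac{\vr c\,x_1}{1+\vr+\vr c^2},\qquad x_1=\frac{c+\vr y_1}{1+\vr+\alpha},
\]
where $\alpha=\vr(1+\vr)/(1+\vr+\vr c^2)>0$. Hence $x>0$, $x_2<x_1/c$, and $x_1<cx_j$ for at least $r-1$ indices $j\ge3$. So $x_2$ is smaller than $r$ other entries, and the $y$-step discards it. That step either discards $x_1$ too, or keeps $x_1$ and the $r-1$ largest $x_j$ with $j\ge3$. In both cases \eqref{inv} is preserved.

Every accumulation point therefore has $x^*_2=0$, and feasibility gives $x^*_1=0$. Thus $f(x^*)\ge c^2/2$, which exceeds $f(u)$ by an arbitrarily large factor as $c\to\infty$.

\end{document}
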